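# Learning large-margin halfspaces properly, with still more malicious noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$-time algorithm that learns $\gamma$-margin halfspaces under malicious noise and outputs a single halfspace. For every fixed error $\varepsilon$ it tolerates noise at rate $\gamma\,(\log(1/\gamma))^{11/16-o(1)}$. The known trade-off between time and noise for proper learners does not pass the exponent $1/2$ in polynomial time. For every $\varepsilon$, the algorithm also tolerates the rate $\Omega(\varepsilon\gamma\sqrt{\log(1/\gamma)})$ that Long and Servedio obtained with a vote of many halfspaces. This answers a question of theirs.

## 1 Introduction

A learner for halfspaces is *proper* if its hypothesis is itself a halfspace. The Perceptron algorithm is proper, but the methods that have improved most on its noise tolerance are not. This paper asks how much noise an efficient proper learner can withstand.

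We use Valiant's malicious noise model [14]. The target is $f(\mathbf x)=\mathrm{sign}(\mathbf w\cdot\mathbf x)$ for an unknown unit vector $\mathbf w\in\mathbf R^n$. The distribution $\mathcal D$ is arbitrary, except that $\|\mathbf x\|\le1$ and $|\mathbf w\cdot\mathbf x|\ge\gamma$ on its support. Each example $(\mathbf x,f(\mathbf x))$ is independently replaced, with probability $\eta$, by a labeled point of the unit ball chosen by an adversary. With probability at least $1/2$, the learner must output a hypothesis with error at most $\varepsilon$ under $\mathcal D$. We assume exact real arithmetic and access to Gaussian samples.

Classical methods tolerate $\eta=\Theta(\varepsilon\gamma)$ [13]. Long and Servedio [10] showed that minimizing a convex proxy for the error cannot do better. They reached $\Theta(\varepsilon\gamma\sqrt{\log(1/\gamma)})$ by boosting majorities of random halfspaces, and asked whether a single halfspace can match this rate.

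**Our results.** A single halfspace can match that rate, and can exceed it by a power of $\log(1/\gamma)$.

**Theorem 1** *There is a universal constant $c>0$ such that the following holds. Let $0<\gamma<1/7$, $0<\varepsilon<1$ and $L=\ln(1/\gamma)$. A $\mathrm{poly}(n,1/\gamma,1/\varepsilon)$-time algorithm learns $\gamma$-margin halfspaces to accuracy $1-\varepsilon$, using one origin-centered halfspace as its hypothesis, under malicious noise of any rate*
$$\eta\le c\,\varepsilon\gamma\cdot\max\left\{L^{1/2},\ \frac{\varepsilon L^{11/16}}{\ln^3L}\right\}.$$

The second term is the main result. It is the larger one when $\varepsilon\ge L^{-3/16}\ln^3L$, and so for every fixed $\varepsilon$ as $\gamma\to0$.

**Our approach.** We descend a convex loss and delete examples when the descent stalls. A *checked* deletion is made only if it lowers the loss enough to pay for the examples removed. Since this can be tested, we can afford polynomially many checked deletions, each found with inverse-polynomial probability. A *blind* deletion cannot be tested, so all blind deletions must succeed together.

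When the descent stalls, the function $\mathbf x\mapsto\mathbf w\cdot\mathbf x$ is nearly sparse on the examples that carry weight. We cut it into nearly linear pieces, each confined to a "ball" that can be computed from the data. If many balls contain much noise, a blind deletion has a good chance of removing one. Otherwise some piece contains so little noise that we can guess where that noise is, and this gives a checked deletion.

**Related work.** Write $K=\eta/(\varepsilon\gamma)$. The closest work is by Diakonikolas, Kane and Manurangsi [5], whose proper agnostic learner takes time $\mathrm{poly}(n)(1/\varepsilon)^{\tilde O(K^2)}$. Even for fixed $\varepsilon$, this bound is polynomial only if $K=O(\sqrt L)$. When the error must be within a constant factor of the optimum, they show that the exponent $1/\gamma^2$ is essentially optimal under the randomized Exponential Time Hypothesis; see also [6]. Theorem 1 shows that the exponent $K^2$ is not optimal at the polynomial-time end of the trade-off.

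Birnbaum and Shalev-Shwartz [1] gave an improper kernel method with exponent $\tilde O(K)$, and the best polynomial-time guarantee reported for improper learners corresponds to $K=\Theta(L)$ (see [3]). Theorem 1 does not reach that rate. Its advance is for proper learners. Limits of kernel methods are proved in [4].

Several ideas below are borrowed. Waiting for randomness that correlates with $\mathbf w$ comes from [10], and deleting examples to resist malicious noise appears in [9]. Blind deletion resembles information-set decoding [12]. We cut functions using the IMS localization formula [2] and the exponential shifts of Miller, Peng and Xu [11], with an overlap bound as in [7]. For background on malicious noise see [8].

## 2 The basic step for Theorem 1

Multiplying each example by its label gives the following finite problem.

**Definition 1** *A $(\gamma,\eta)$-instance is a list $\mathbf z_1,\dots,\mathbf z_m$ in the unit ball for which there are a unit vector $\mathbf w$ and a set $N$ of at most $\eta m$ indices such that $\mathbf w\cdot\mathbf z_i\ge\gamma$ for $i\notin N$. A vector $\mathbf v$ is an $\varepsilon$-solution if $\mathbf v\cdot\mathbf z_i\le0$ for at most $\varepsilon m$ indices.*

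In this section $1/L\le\varepsilon\le1$ and $\gamma\le\gamma_0$, where $\gamma_0$ is a sufficiently small universal constant. Put
$$\ell=\ln L,\quad D=\frac{L^{11/8}}{\ell^4},\quad \eta=\frac{\varepsilon^2\gamma\sqrt D}{\ell},\quad \mu=\frac\eta D,\quad \Pi=\frac4\varepsilon,$$
$$\tau=4\sqrt{\ell/L},\quad \Delta=20\ell,\quad r=\ell^2\sqrt{D\tau^{3/2}},\quad R=2\Delta+4\ell r,\quad h=\sqrt{2R+24\ell}.$$
These choices give
$$\gamma L^{-3}\le\mu\le\gamma\qquad\text{and}\qquad R\sqrt D=O(L/\ell^{5/8})=o(L).\tag{1}$$

**States.** Let $\phi(t)=1-t$ for $t\le0$ and $\phi(t)=1/(1+t)$ for $t\ge0$. This function is convex and $\phi'$ is 2-Lipschitz. A *state* consists of a set $A\subseteq[m]$ of surviving indices and a vector $\mathbf v$. For $i\in A$ and $B\subseteq[m]$, define
$$F(A,\mathbf v)=\frac1m\sum_{i\in A}\phi(\mathbf v\cdot\mathbf z_i),\quad \lambda_i=-\phi'(\mathbf v\cdot\mathbf z_i)\in(0,1],\quad \omega_i=\frac{\lambda_i}{\mu m},\quad \mathrm{vol}(B)=\frac{|B|}{\mu m}.$$
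Thus $\omega(B)\le\mathrm{vol}(B)$ for $B\subseteq A$, and $\mathrm{vol}(N)\le D$. Sums range over $A$ unless stated otherwise. A state is *stalled* if

- all but $4\eta m/L^2$ indices in $A$ have $\mathbf w\cdot\mathbf z_i\ge-\tau$;
- more than $\varepsilon m/2$ indices in $A$ have $\mathbf v\cdot\mathbf z_i\le0$; and
- $\|\sum_i\lambda_i\mathbf z_i\|\le\gamma^2m$.

**Balls.** Let $M=\sum_i\omega_i\mathbf z_i\mathbf z_i^T$ and
$$\kappa(i,j)=\mathbf z_i^T(I+M)^{-1}\mathbf z_j,\qquad \kappa'(i,j)=\mathbf z_i^T(I+M/D)^{-1}\mathbf z_j.$$
Put $W(i,j)=\kappa(i,j)^2+\kappa'(i,j)^2$. For $a\in A$, let $p_a$ solve the linear system
$$p_a(i)=W(a,i)+\frac1{4D}\sum_j\omega_jW(i,j)p_a(j).\tag{2}$$
Set $d_a(i)=\min\{R,\ln(4/p_a(i))\}$, with $d_a(i)=R$ if $p_a(i)=0$. The *ball* around $a$ is
$$B_a=\{i\in A: d_a(i)<R,\ \lambda_i\ge L^{-2}\}.$$
Call $a$ *heavy* if $\mathrm{vol}(B_a\cap N)\ge\sqrt D$, and let $H$ be the set of heavy indices. The algorithm can compute the balls but does not know $H$.

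**Trials.** A *trial* draws a uniform $a\in A$ and a standard Gaussian vector $\mathbf g$, and sets
$$B=\{i\in B_a:\sqrt{\lambda_i}\,\mathbf g\cdot\mathbf z_i\le-3h\}.$$
It then minimizes the convex function $F(A\setminus B,\mathbf v+\mathbf u)$ over $\|\mathbf u\|\le L$, to within $\gamma^2$. The trial *succeeds* if the computed $\mathbf u$ satisfies
$$F(A\setminus B,\mathbf v+\mathbf u)+\Pi|B|/m\le F(A,\mathbf v)-\gamma^2.$$

The rest of this section proves the following dichotomy.

**Lemma 1** *In a stalled state, either $\omega(H)\ge1$ or a trial succeeds with probability at least $\gamma/m$.*

### 2.1 Three useful tools

The first tool lets us analyze a Gaussian vector as if it had been shifted in a direction of our choice.

**Lemma 2** *If $\mathbf g$ is standard Gaussian and $\Pr[\mathbf g+\mathbf s\in E]\ge1/2$, then $\Pr[\mathbf g\in E]\ge e^{-\|\mathbf s\|^2}/4$.*

**Proof:** The density ratio $e^{\mathbf s\cdot\mathbf g-\|\mathbf s\|^2/2}$ has second moment $e^{\|\mathbf s\|^2}$. Apply Cauchy–Schwarz. ∎

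The second says that balls are small and that $d_a$ rarely jumps.

**Lemma 3** *System (2) has a unique solution, and $0\le p_a\le4$. Moreover $\mathrm{vol}(B_a)\le L^4e^R$, and for every $i\in A$,*
$$\sum_{j:\ d_a(j)<d_a(i)-\Delta}\omega_j\kappa(i,j)^2\le4DL^{-20}.\tag{3}$$

**Proof:** We have $\sum_j\omega_j\kappa(i,j)^2=\mathbf z_i^TM(I+M)^{-2}\mathbf z_i\le1$, and likewise $\sum_j\omega_j\kappa'(i,j)^2\le D$. So $\sum_j\omega_jW(i,j)\le2D$, and the right side of (2) is a $\frac12$-contraction in the maximum norm. Since $0\le W\le2$, the first statement follows.

Summing (2) against $\omega$ and using the symmetry of $W$ gives $\sum_i\omega_ip_a(i)\le4D$. By Markov's inequality $\omega(B_a)\le De^R$, so $\mathrm{vol}(B_a)\le L^2De^R\le L^4e^R$.

Finally, (2) gives $\sum_j\omega_jW(i,j)p_a(j)\le4Dp_a(i)\le16De^{-d_a(i)}$. Each $j$ in (3) has $p_a(j)>4e^{\Delta-d_a(i)}$, and (3) follows. ∎

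The third tool measures how far a function $y:A\to\mathbf R$ is from being linear with small norm. Write $\|y\|_\omega^2=\sum_i\omega_iy(i)^2$, and define the *energy*
$$\mathcal E(y)=\min_{\mathbf u}\Big\{\|\mathbf u\|^2+\sum_i\omega_i(\mathbf u\cdot\mathbf z_i-y(i))^2\Big\}=\|y\|_\omega^2-\sum_{i,j}\omega_i\omega_j\kappa(i,j)y(i)y(j).$$
The minimizer is $\mathbf u=(I+M)^{-1}\sum_i\omega_iy(i)\mathbf z_i$, so it satisfies
$$\mathbf u\cdot\mathbf z_j=\sum_i\omega_i\kappa(i,j)y(i).\tag{4}$$
We have $0\le\mathcal E(y)\le\|y\|_\omega^2$. Hence $\sqrt{\mathcal E}$ obeys the triangle inequality, and the operator on $L^2(\omega)$ with kernel $\kappa$ has norm at most 1.

### 2.2 Cutting the target into pieces

**Lemma 4** *Suppose the state is stalled and $\omega(H)<1$. Then there are $a\in A$, $\mathbf u\in\mathbf R^n$, $Y:A\to[-L^2,L^2]$ and $\nu\in[L^{-3},\sqrt D+1]$ such that*

- *(a) $\|\mathbf u\|^2+\sum_i\omega_i(\mathbf u\cdot\mathbf z_i-Y(i))^2\le\nu$;*
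- *(b) $\mathrm{vol}\{i:Y(i)<0\}\le\nu$;*
- *(c) $\sum_i\omega_iY(i)\le-21\Pi\nu$;*
- *(d) $|\mathbf u\cdot\mathbf z_j|\le1/2$ whenever $d_a(j)=R$.*

**Proof:** We proceed in five steps.

**Step 1: the target is nearly sparse.** Let $y_0(i)=\mathbf w\cdot\mathbf z_i$. Since the state is stalled, $\sum_i\omega_iy_0(i)\le\gamma^2/\mu\le1$. The negative terms of this sum have total magnitude at most $D\tau+4D/L^2$. Therefore
$$\|y_0\|_\omega^2\le\sum_i\omega_i|y_0(i)|\le3D\tau\le D.\tag{5}$$
So the set $S_0=\{i:|y_0(i)|\ge1/D\}$ has $\omega(S_0)\le D^2$, and $\|y_0\mathbf 1_{A\setminus S_0}\|_\omega^2\le1$.

Misclassified points have $\lambda_i=1$, so $\gamma\,\omega(A)\ge\gamma\varepsilon/(2\mu)=\ell\sqrt D/(2\varepsilon)$. It follows that
$$\sum_{i\notin S_0}\omega_iy_0(i)\ge\gamma\big(\omega(A)-D-D^2\big)-1\ge\frac{\ell\sqrt D}{2\varepsilon}-2.$$

Obtain $S$ from $S_0$ by removing three sets: $H$, the indices with $y_0(i)<-\tau$, and the indices of $N$ with $\lambda_i<L^{-2}$. Each has $\omega$-weight at most 1. Put $y_1=y_0\mathbf 1_S$. Since $\mathcal E(y_0)\le\|\mathbf w\|^2=1$ and $\|y_0-y_1\|_\omega\le2$,
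$$\mathcal E(y_1)\le9,\qquad \sum_i\omega_iy_1(i)\le-\frac{\ell\sqrt D}{2\varepsilon}+6.\tag{6}$$

**Step 2: a few centers cover $S$.** For $\zeta\in[1/D,1]$, choose a maximal subset $C_\zeta$ of $\{i\in S:|y_0(i)|\ge\zeta\}$ whose distinct members satisfy $|\kappa'(i,j)|<\zeta^2/4$.

Let $\tilde{\mathbf z}_i=(I+M/D)^{-1/2}\mathbf z_i$ and $\tilde{\mathbf w}=(I+M/D)^{1/2}\mathbf w$. Then $y_0(i)=\tilde{\mathbf w}\cdot\tilde{\mathbf z}_i$, and $\|\tilde{\mathbf w}\|^2\le2$ by (5). Hence
$$|C_\zeta|^2\zeta^2\le2\Big\|\sum_{i\in C_\zeta}\mathrm{sign}(y_0(i))\tilde{\mathbf z}_i\Big\|^2\le2|C_\zeta|+|C_\zeta|^2\zeta^2/2,$$
so $|C_\zeta|\le4/\zeta^2$.

Every $i\in S$ with $|y_0(i)|\ge\zeta$ has some $a\in C_\zeta$ with $|\kappa'(a,i)|\ge\zeta^2/4$. This follows from maximality, or from $\kappa'(i,i)\ge\zeta^2/2$ if $i\in C_\zeta$. For this $a$ we have $d_a(i)\le\ln(64D^4)\le\Delta$.

Let $C=C_{1/D}\cup C_{\sqrt\tau}$. It has at most $L^3$ members, none of them heavy. Call $(i,j)\in S\times S$ *good* if $|d_a(i)-d_a(j)|\le\Delta$ for all $a\in C$, and *bad* otherwise. By (3),
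$$\sum_{(i,j)\text{ bad}}\omega_i\omega_j\kappa(i,j)^2\le2|C|\,\omega(S)\cdot4DL^{-20}\le L^{-12}.\tag{7}$$

We can now show that multiplying by a slowly varying function costs little energy.

**Claim 5** *Let $U\subseteq S'\subseteq S$, and let $y$ be supported on $S'$ with $\|y\|_\omega^2\le D$. Let $\psi:S'\to[-1,1]$ and $0<\beta\le1$. Suppose every good pair in $S'$ has $|\psi(i)-\psi(j)|\le\beta$, with $\psi(i)=\psi(j)$ if either index is in $U$. Then*
$$\mathcal E(\psi y)\le4\big(\mathcal E(y)+\beta^2\|y\mathbf 1_{S'\setminus U}\|_\omega^2+1\big).$$

*Proof of the claim.* Let $\theta=\arcsin(\psi/2)$, so $|\theta_i-\theta_j|\le\beta$ on good pairs. Expanding the quadratic forms gives
$$\tfrac14\mathcal E(\psi y)\le\mathcal E(y\sin\theta)+\mathcal E(y\cos\theta)=\mathcal E(y)+\sum_{i,j\in S'}\omega_i\omega_j\kappa(i,j)y(i)y(j)\big(1-\cos(\theta_i-\theta_j)\big).$$

The periodic function
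$$P(t)=\frac{\beta^2}3+\frac{4\beta^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}\cos\frac{k\pi t}\beta$$
equals $t^2$ on $[-\beta,\beta]$, and its Fourier coefficients have absolute sum $\beta^2$. So $Q=\sum_{k\ge1}(-1)^{k-1}P^k/(2k)!$ equals $1-\cos t$ on $[-\beta,\beta]$, and its Fourier coefficients have absolute sum at most $\cosh\beta-1\le\beta^2$.

In the double sum, replace $1-\cos$ by $Q$ and restrict both indices to $S'\setminus U$. This changes only terms from bad pairs, and it changes their last factor by at most 3. By Cauchy–Schwarz and (7), the total change is at most $3DL^{-6}\le1$.

Now expand $Q$ in its Fourier series. Each frequency contributes its coefficient times the Hermitian form of $\kappa$, evaluated at $y\mathbf 1_{S'\setminus U}$ multiplied by a function of modulus 1. Since $\kappa$ has operator norm at most 1, the modified sum is at most $\beta^2\|y\mathbf 1_{S'\setminus U}\|_\omega^2$. This proves the claim.

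**Step 3: removing the largest values.** Let $U=\{i\in S:|y_0(i)|\ge\sqrt\tau\}$. By (5),
$$\|y_1\mathbf 1_{S\setminus U}\|_\omega^2\le3D\tau^{3/2}=3r^2/\ell^4.\tag{8}$$
Put $d_*=\min_{a\in C_{\sqrt\tau}}d_a$ and $\psi=\min\{1,(d_*-2\Delta)_+/r\}$, taking $\psi=1$ if $U$ is empty. Let $y_2=\psi y_1$. The function $\psi$ vanishes at both ends of every good pair that meets $U$. Claim 5 with $\beta=\Delta/r$, together with (6) and (8), gives $\mathcal E(y_2)=O(1)$. Also $\|y_2\|_\omega^2\le3r^2/\ell^4$.

If $y_1(i)<0$ and $\psi(i)<1$, then $i\in B_a\cap N$ for some $a\in C_{\sqrt\tau}$. There are at most $4/\tau$ such centers, none is heavy, and $y_1\ge-\tau$. Therefore
$$\sum_i\omega_iy_2(i)\le\sum_i\omega_iy_1(i)+4\sqrt D.\tag{9}$$

**Step 4: a smooth partition with small overlap.** Draw independent mean-one exponential variables $\xi_a$ for $a\in C$. For $i\in S$, put
$$s_a(i)=\xi_a-\frac{d_a(i)}r,\qquad \tilde\chi_a(i)=\Big(1+s_a(i)-\max_{b\in C}s_b(i)\Big)_+,\qquad \chi_a(i)=\frac{\tilde\chi_a(i)}{\sum_b\tilde\chi_b(i)}.$$
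The denominator is at least 1. Let $k=\lceil8\ell\rceil$, and call $i$ *crowded* if more than $k$ of the values $\chi_a(i)$ are positive.

To bound the chance that $i$ is crowded, condition on which $k$ centers have the highest scores $s_a(i)$, and on all the other scores. Crowding requires each of the top $k$ to be within 1 of the next highest score among the remaining centers. By memorylessness, this has probability at most $(1-1/e)^k\le L^{-3}$.

Since $\omega(S)\le D^2=o(L^3)$ and $|C|\le L^3$, we may fix the shifts so that the crowded points have $\omega$-weight at most 1 and every $\xi_a\le4\ell-1$. Let $S'$ be the set of uncrowded points and let $y_3=y_2\mathbf 1_{S'}$. Then $\mathcal E(y_3)=O(1)$, and (6) and (9) give
$$\sum_i\omega_iy_3(i)\le-\frac{\ell\sqrt D}{4\varepsilon}.\tag{10}$$
By Step 2, $\max_bs_b(i)\ge-\Delta/r$ for $i\in S$. Hence
$$\chi_a(i)>0\ \Longrightarrow\ d_a(i)<\Delta+4\ell r=R-\Delta.\tag{11}$$

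Across a good pair in $S'$, at most $2k$ of the values $\tilde\chi_a$ change, each by at most $2\Delta/r$. After normalization,
$$\sum_a|\chi_a(i)-\chi_a(j)|\le8k\Delta/r=O(\ell^2/r).$$
Apply Claim 5 to $y_3$, with $U$ empty and $\psi=\sum_a\pm\chi_a$. Averaging over independent uniform signs removes the cross terms. Since $\|y_3\|_\omega^2\le3r^2/\ell^4$, we obtain
$$\sum_{a\in C}\mathcal E(\chi_ay_3)=O(1).\tag{12}$$

**Step 5: choosing a piece.** For $a\in C$, define
$$\sigma_a=-\sum_i\omega_i\chi_a(i)y_3(i),\qquad \nu_a=\mathrm{vol}\{\chi_ay_3<0\}+L^{-3},\qquad E_a=\mathcal E(\chi_ay_3)+L^{-3}.$$
By (11), the set $\{\chi_ay_3<0\}$ lies in $B_a\cap N$. As $a$ is not heavy, $\nu_a\le\sqrt D+1$. The overlap bound gives $\sum_a\nu_a\le kD+1$. By (12) and Cauchy–Schwarz, $\sum_a\sqrt{\nu_aE_a}=O(\sqrt{\ell D})$.

Comparing this with (10), we find an $a$ with
$$\sigma_a\ge\Omega(\sqrt\ell/\varepsilon)\sqrt{\nu_aE_a}\ge21\Pi\sqrt{\nu_aE_a}.$$
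Take $\nu=\nu_a$ and $Y=\sqrt{\nu_a/E_a}\,\chi_ay_3$, and let $\mathbf u$ attain $\mathcal E(Y)$. The scale factor $\sqrt{\nu_a/E_a}$ is at most $L^2$, and (a), (b) and (c) follow directly.

If $d_a(j)=R$, then (4), (11), (3) and Cauchy–Schwarz give $|\mathbf u\cdot\mathbf z_j|\le L^2\sqrt D\,(4DL^{-20})^{1/2}\le1/2$. This is (d). ∎

### 2.3 Proof of Lemma 1

Assume $\omega(H)<1$, and take $a,\mathbf u,Y,\nu$ from Lemma 4. Write $u_i=\mathbf u\cdot\mathbf z_i$ and $e_i=u_i-Y(i)$. Consider a trial that picks this $a$ and uses the shifted vector $\mathbf g=\mathbf g'+8h\mathbf u$, where $\mathbf g'$ is standard Gaussian.

Let $X=\{i\in B_a:|\mathbf g'\cdot\mathbf z_i|>h\}$. By Lemma 3, $\mathbf E[\mathrm{vol}(X)]\le2e^{-h^2/2}L^4e^R=2L^{-8}$. So with probability at least $1/2$ we have $\mathrm{vol}(X)\le L^{-7}$. We show that the trial then succeeds.

For $i\notin X$,
$$i\in B\ \Rightarrow\ \sqrt{\lambda_i}\,u_i\le-\tfrac14,\qquad\quad i\notin B\ \Rightarrow\ \sqrt{\lambda_i}\,u_i\ge-\tfrac12.\tag{13}$$
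Inside $B_a$ this follows from the definition of $B$. Outside $B_a$ it follows either from (d), or from $\lambda_i<L^{-2}$ and $\|\mathbf u\|\le\sqrt\nu\le L/2$.

Write $t_i=\mathbf v\cdot\mathbf z_i$, and set
$$c_i=\begin{cases}\phi(t_i+u_i)-\phi(t_i)+\lambda_iu_i&\text{if }i\notin B,\\ \Pi-\phi(t_i)+\lambda_iu_i&\text{if }i\in B.\end{cases}$$
We use two elementary bounds for $i\notin B$.

- If $u_i>0$, then $-\phi'(t_i+s)\ge\lambda_i/(1+s)^2$ for $s\ge0$. Integrating gives $c_i\le\lambda_i\big(u_i-\frac{u_i}{1+u_i}\big)$.
- If $-\frac12\le\sqrt{\lambda_i}\,u_i\le0$, then $\phi''\le8\lambda_i$ almost everywhere on $[t_i+u_i,t_i]$. So $c_i\le4\lambda_iu_i^2\le1$.

We claim that every $i\notin X$ satisfies
$$c_i\le\lambda_iY(i)+16\Pi\lambda_ie_i^2+2\Pi\,\mathbf 1[Y(i)<0].\tag{14}$$

First suppose $Y(i)\ge0$.

- If $i\in B$, then $\lambda_ie_i^2\ge\lambda_iu_i^2\ge1/16$ by (13), and $c_i\le\Pi$.
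- If $i\notin B$ and $u_i\le0$, then $c_i\le4\lambda_iu_i^2\le4\lambda_ie_i^2$.
- If $i\notin B$ and $u_i>0$, then $c_i/\lambda_i\le Y(i)+e_i-\frac{u_i}{1+u_i}\le Y(i)+e_i^2$, because $u_i\ge\max\{e_i,0\}$.

Now suppose $Y(i)<0$. If $i\in B$ or $u_i>0$, then $c_i\le\Pi+\lambda_iu_i$. Otherwise $c_i\le1$ and $\lambda_iu_i\ge-1/2$, so the same bound holds. Since $\lambda_iu_i\le\lambda_iY(i)+1+\lambda_ie_i^2$, this proves (14).

For $i\in X$ we use the crude bound $c_i-\lambda_iY(i)\le\Pi+2\|\mathbf u\|+L^2\le L^3$. Also $|\sum_i\omega_iu_i|\le\|\mathbf u\|\gamma^2/\mu\le\nu$, because the state is stalled. Summing and using (a)–(c),
$$\frac{F(A\setminus B,\mathbf v+\mathbf u)+\Pi|B|/m-F(A,\mathbf v)}\mu=\sum_i\frac{c_i}{\mu m}-\sum_i\omega_iu_i\le(-21+16+2)\Pi\nu+L^{-4}+\nu\le-\nu.$$
By (1), $\mu\nu\ge\gamma L^{-6}\ge2\gamma^2$, so the trial succeeds.

Finally, the shift has squared length at most $64h^2\nu=O(R\sqrt D)=o(L)$. By Lemma 2, an actual trial that picks $a$ succeeds with probability at least $e^{-o(L)}/4\ge\gamma$. It picks $a$ with probability at least $1/m$. ∎

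## 3 Proof of Theorem 1: combining checked and blind deletions

**Lemma 6** *Let $\gamma\le\gamma_0$, $1/L\le\varepsilon\le1$ and $\eta=\varepsilon^2\gamma L^{11/16}/\ln^3L$. Given a $(\gamma,\eta)$-instance, an $\varepsilon$-solution can be found with probability at least $9/10$ in time $\mathrm{poly}(m,n,1/\gamma)$.*

**Proof:** Use the parameters of Section 2 and put $q=e^{-R}L^{-8}$. A *run* draws a standard Gaussian $\mathbf g$ and starts from $A=\{i:\mathbf g\cdot\mathbf z_i>-2\sqrt\ell\}$ and $\mathbf v=\mathbf 0$. It then repeats the following loop.

1. If at most $\varepsilon m/2$ indices in $A$ have $\mathbf v\cdot\mathbf z_i\le0$, output $\mathbf v$.
2. Otherwise let $\bar{\mathbf z}=\frac1m\sum_i\lambda_i\mathbf z_i$. If $\|\bar{\mathbf z}\|>\gamma^2$, add $\bar{\mathbf z}/2$ to $\mathbf v$ and return to step 1.
3. Otherwise make $\lceil m/\gamma^2\rceil$ trials. If one succeeds, move to $(A\setminus B,\mathbf v+\mathbf u)$ and return to step 1. This is a *checked deletion*.
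4. Otherwise draw $\lceil q\,\omega(A)\rceil$ independent centers from the distribution $\omega/\omega(A)$ and delete their balls. This is a *blind deletion*. Abandon the run if there have now been more than $\sqrt D$ blind deletions.

*Running time.* Consider $F(A,\mathbf v)$ plus $\Pi/m$ times the number of indices removed by checked deletions. This quantity is nonnegative, starts at most 1, and never increases. Each move in step 2 or 3 lowers it by at least $\gamma^4/4$. So there are at most $5\gamma^{-4}$ iterations, and checked deletions remove at most $m/\Pi=\varepsilon m/4$ indices.

*The initial set.* Suppose $\mathbf g$ is shifted by $\sqrt L\,\mathbf w$. Then an index outside $N$ is excluded with probability at most $L^{-2}$. An index with $\mathbf w\cdot\mathbf z_i<-\tau$ is included with probability at most $L^{-2}$. By Markov's inequality, with probability at least $1/2$ there are at most $4m/L^2$ such exclusions and at most $4\eta m/L^2$ such inclusions.

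By Lemma 2, this event has probability at least $\gamma/4$ without the shift. Condition on it. Then every state that reaches step 3 is stalled.

*Blind deletions.* Call a blind deletion *premature* if $\omega(H)<1$ when it is made, and *lucky* if it draws a heavy center. By Lemma 1, the probability of any premature deletion is at most $5\gamma^{-4}e^{-1/\gamma}\le\gamma/2$.

Given the past, a deletion that is not premature is lucky with probability at least $1-e^{-q}\ge q/2$. So all blind deletions are premature or lucky with probability at least
$$(q/2)^{\sqrt D+1}=e^{-O(R\sqrt D)}\ge\gamma,$$
using (1). Hence all are lucky with probability at least $\gamma/2$. A lucky deletion removes volume at least $\sqrt D$ from $N$, and $\mathrm{vol}(N)\le D$. In this case the run is never abandoned, and it outputs a vector.

*Accuracy.* By Lemma 3 and $\omega(A)\le1/\mu$, one blind deletion removes at most a fraction $(q/\mu+1)\mu L^4e^R\le2L^{-4}$ of the indices. The fraction on which the output errs is therefore at most
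$$\frac\varepsilon2+\frac\varepsilon4+2\sqrt DL^{-4}+4L^{-2}+\eta\le\varepsilon.$$

A run thus finds an $\varepsilon$-solution with probability at least $\gamma^2/8$. Solutions can be recognized by counting errors, so $O(\gamma^{-2})$ runs suffice. ∎

The first term in Theorem 1 comes from the next lemma, which is proved in Section 4.

**Lemma 7** *Let $0<\eta\le\varepsilon/32$ and $T=\lceil512\eta/(\varepsilon\gamma)\rceil$. Given a $(\gamma,\eta)$-instance, an $\varepsilon$-solution can be found with probability at least $9/10$ in time $e^{T^2}\mathrm{poly}(m,n,1/\gamma)$.*

**Proof of Theorem 1:** Let $\eta$ be the upper bound in the theorem. Draw $m=O(n/\varepsilon^2)$ examples. With probability at least $9/10$, at most $10\eta m$ were replaced, and the signed examples form a $(\gamma,10\eta)$-instance. For small $c$ we have $10\eta\le\varepsilon/96$.

We compute an $\varepsilon/3$-solution. If $\gamma\le\gamma_0$, $\varepsilon\ge3/L$ and the second term attains the maximum, then Lemma 6 applies provided $c\le1/90$. In every other case $\eta=O(\varepsilon\gamma\sqrt L)$, and Lemma 7 applies with $e^{T^2}=\mathrm{poly}(1/\gamma)$.

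The resulting halfspace errs on at most a fraction $\varepsilon/3+10\eta$ of the original, uncorrupted examples. These examples are independent draws, and origin-centered halfspaces have VC dimension $n$. By uniform convergence [15], with probability at least $9/10$ the empirical and true errors of every such halfspace differ by at most $\varepsilon/3$. So with probability at least $7/10$ the output has error at most $\varepsilon$. ∎

## 4 A random walk handles small $\varepsilon$

**Proof of Lemma 7:** Put $s=\varepsilon m/8$, so that $|N|\le s/4$. Start with $A=[m]$ and give each index score 0. Repeat the following for at most $T$ rounds, giving up if $|A|<s$.

1. Minimize the norm of $\mathbf u=\sum_i\lambda_i\mathbf z_i$ over $\lambda\in[0,1]^A$ with $\sum_i\lambda_i=s$. This is a convex quadratic program.
2. If $\|\mathbf u\|>\gamma s/2$, output $\mathbf u$.
3. Otherwise draw a fresh standard Gaussian $\mathbf g$ and add $\lambda_i\,\mathbf g\cdot\mathbf z_i/\sqrt T$ to the score of each $i\in A$. Delete all indices whose score is at most $-1$.

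By optimality, $\mathbf u\cdot\sum_i\lambda'_i\mathbf z_i\ge\|\mathbf u\|^2$ for every feasible $\lambda'$. So an output vector errs on fewer than $s$ indices of $A$. In a round without output, $\mathbf w\cdot\mathbf u\le\gamma s/2$, which gives
$$\sum_{i\in N\cap A}\lambda_i(-\mathbf w\cdot\mathbf z_i)_+\ge\gamma(s-|N|)-\gamma s/2\ge\gamma s/4.\tag{15}$$

Shift each of the $T$ Gaussians by $\sqrt T\,\mathbf w$. The score of $i$ is then a martingale $Z_i$ plus a drift of $\lambda_i\mathbf w\cdot\mathbf z_i$ per round. At the end of the process, $\mathbf E[Z_i^2]\le1$ and $\sum_{i=1}^m\mathbf E[Z_i^2]\le s$.

Indices outside $N$ have nonnegative drift. By Kolmogorov's maximal inequality, at most $s$ of them are deleted in expectation. So at most $4s$ are deleted with probability at least $3/4$.

Now let $\mathbf w\cdot\mathbf z_i<0$. The score of $i$ exceeds $-1$ before its last update, so its accumulated drift has magnitude at most $2+\max_t|Z_i(t)|$. By Doob's inequality, this has expectation at most 4. By (15) and Markov's inequality, the probability of $T$ rounds without output is at most $4|N|/(T\gamma s/4)\le1/4$.

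With probability at least $1/2$, then, the shifted process keeps $|A|\ge m-4s-|N|\ge s$ and outputs a vector with at most $5s+|N|\le\varepsilon m$ errors. The total shift has squared length $T^2$. By Lemma 2, $O(e^{T^2})$ repetitions of the unshifted process suffice. ∎

## 5 Conclusion

For fixed accuracy, an efficient learner that outputs one halfspace can tolerate malicious noise at rate $\gamma(\log(1/\gamma))^{11/16-o(1)}$. We do not know whether a proper learner can reach the rate $\gamma\log(1/\gamma)$ known for improper learners. We also do not know whether the exponent $1/2$ can be passed while keeping the dependence on $\varepsilon$ linear.
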